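\documentclass[draftclsnofoot,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{On the Degrees of Freedom of Continuous-Time Half-Duplex Gaussian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In discrete time, the switching pattern of a half-duplex (HD) node carries at most one bit per symbol, and so does not affect the degrees of freedom (DoF) of a network. We show that this fails in continuous time. We consider real-valued Gaussian networks with constant gains, in which nodes may switch arbitrarily fast and out-of-band emissions are limited to the order of the noise. For every topology, we derive an outer bound on the DoF region for unicast and multicast and, for generic gains, an inner bound. In both bounds, a transmitting HD node acts as a full-duplex node whose noise level is raised by the cube root of its ratio of total to out-of-band power. The bounds coincide for all networks with at most two HD nodes, for the relay channel with a direct link, and for line networks of any length. When all links have the same order of strength and the emission limit equals the noise level, two HD nodes can exchange $4/3$ DoF instead of $1$. Under the same conditions, every generic unicast HD network containing a relay that cannot be bypassed has exactly $(2^{L+1}-1)/(3\cdot 2^L-2)$ DoF instead of $1/2$, where $L$ is the number of relays in its longest unavoidable chain.
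\end{abstract}

\section{Introduction}

Most wireless nodes are half-duplex (HD): they cannot listen while they transmit. The cost of this restriction, relative to full-duplex (FD) operation, is a basic question in the theory of relaying. The usual answer is that a node which must both receive and forward a stream of data halves its rate at high signal-to-noise ratio (SNR).

Kramer \cite{kramer} observed that part of this loss can be recovered by letting the listen/transmit schedule depend on the message; see \cite{lutz} for noiseless cascades. Zlatanov, Jamali, Ng, and Schober \cite{zjns} reduced the capacity of the two-hop HD relay channel to
\begin{equation}
C=\max_{P_U}\min\Big\{(1-P_U)\max I(X_1;Y_1|X_2=0),\ \max I(X_2;Y_2)\big|_{P_U}\Big\},
\end{equation}
where $P_U$ is the probability that the relay's symbol $X_2$ is nonzero. In one implementation of their code, the relay keeps precisely those received samples at which its own signal is zero.

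In these models, switching is worth at most one bit per node and symbol. Fixed schedules therefore achieve the capacity of Gaussian HD relay networks to within a constant \cite{adt,cardone1,cardone2,ezzeldin}. Suppose that link $(i,j)$ has SNR $\rho^{\alpha_{ij}}$, and let $S_i\in\{0,1\}$ indicate that node $i$ transmits. For generic gains, the (generalized) degrees of freedom (DoF) in discrete time are \cite{cardone2}
\begin{equation}\label{eq:old}
\max_{P_S}\ \min_{\Omega}\ \Ex\Big[\max_{\mathcal M}\sum_{(i,j)\in\mathcal M}S_i(1-S_j)\alpha_{ij}\Big],
\end{equation}
where $\Omega$ ranges over the cuts and $\mathcal M$ over the matchings across $\Omega$.

However, the one-bit limit comes from tying the switch to the symbol clock. A physical node is limited by its power and its spectrum, and it may choose any switching instants. This raises the question of what replaces (\ref{eq:old}) for networks of waveform channels.

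In this paper, node $i$ may emit a fraction $\rho^{-a_i}$ of its power outside the band, as in the single-link model of \cite{wyner}. We assume $a_i\geq\alpha_{ij}$, so these emissions arrive at no more than the order of the noise. For real signals and unrestricted switching speed, we show that the link weight in (\ref{eq:old}) has to be replaced by
\begin{equation}\label{eq:new}
S_i\Big(\alpha_{ij}-\frac{a_j}{3}\,S_j\Big)^+ .
\end{equation}
More precisely, with these weights (\ref{eq:old}) is achievable for generic gains. It becomes an upper bound for all codes if each cut may use its own joint law of the $S_i$, subject to common marginals (Theorem~\ref{th:main}). This gives the exact DoF, for all such link strengths, of generic networks with at most two HD nodes, of the relay channel with a direct link, and of one-way and two-way line networks. When all exponents equal one, it gives the exact DoF of every generic unicast HD network in which some relay cannot be bypassed (Theorem~\ref{th:bottle}). We do not claim that the bounds meet for every network.

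The coding scheme carries the idea of \cite{zjns} to continuous time: each node listens briefly at the zero crossings of its own waveform. Waveforms with one zero per Nyquist interval were used in \cite{bardavid,shamai}. Choosing sampling instants so as to avoid a node's own signal has been proposed as an FD receiver technique \cite{bernhardt,garikapati}. We combine these ideas with noisy network coding \cite{nnc}.

The main work is the converse, which faces two difficulties. First, different receivers observe a node's waveform with different accuracies. We therefore need a trade-off between listening and transmitting that is tight at all accuracies simultaneously (Lemma~\ref{lem:trade}). Its proof uses a quantitative Sard argument in the spirit of Yomdin \cite{yomdin}. Second, in a network with cycles, waveforms and schedules can react to the noise arbitrarily quickly. We handle this by a mixture bound (Lemma~\ref{lem:cut}) of a kind used in Bayesian online learning \cite{kakade}.

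Section~\ref{sec:model} defines the model. Section~\ref{sec:main} contains the general bounds and the coding scheme. Section~\ref{sec:ex} derives exact results, which Section~\ref{sec:num} compares with their discrete-time counterparts. Section~\ref{sec:con} concludes.

\section{System Model}\label{sec:model}

\subsection{Channel Model}

The network has nodes $1,\dots,N$ and a set of directed links, which may contain cycles. Link $(i,j)$, $i\ne j$, has gain $h_{ij}=c_{ij}\rho^{\alpha_{ij}/2}$, where $c_{ij}\neq0$ is real and $\alpha_{ij}>0$. We put $h_{ij}=0$ if there is no link. All gains are known to all nodes. During $[0,T]$, node $j$ sends a real waveform $x_j$, listens on a set $E_j\subseteq[0,T]$, and observes
\begin{equation}
dY_j(t)=1_{E_j}(t)\Big(\sum_i h_{ij}x_i(t)\,dt+dB_j(t)\Big),
\end{equation}
where the $B_j$ are independent standard Brownian motions.

Node $i$ has a uniformly distributed message $W_i$ of rate $R_i\geq 0$ nats per unit time. The messages are independent, and every node in a destination set $\mathcal T$ must decode all of them. This includes unicast, multicast, and two-way exchange. A \emph{cut} is a set $\Omega$ of nodes whose complement meets $\mathcal T$. We write $R(\Omega)=\sum_{i\in\Omega}R_i$, and likewise for other vectors.

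\subsection{Mathematical Modelling of the HD and Bandwidth Constraints}

A code specifies a finite, arbitrarily fine partition of $[0,T]$ into intervals. At the start of each interval, every node chooses its action as a function of its message and its past observations. An HD node either listens or sends a waveform during the interval, so that $x_j=0$ on $E_j$. An FD node may do both. The network may contain nodes of either kind.

The band is $\mathcal B=\{f:f_1\leq|f|\leq f_2\}$ with fixed $f_1\geq0$, and time is scaled so that $f_2-f_1=1/2$. Extend $x_i$ by zero to $\mathbb R$, and let $x_i^{\rm out}$ be its spectral component outside $\mathcal B$. We require
\begin{equation}\label{eq:con}
\Ex\|x_i\|^2\leq T,\qquad \Ex\|x_i^{\rm out}\|^2\leq\rho^{-a_i}T,
\end{equation}
where $\|\cdot\|$ is the $L^2$ norm. Throughout the paper,
\begin{equation}\label{eq:mask}
a_i>0\quad\text{and}\quad a_i\geq\alpha_{ij}\ \text{ for every link }(i,j).
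\end{equation}
A rate tuple is achievable if the error probability can be made to vanish as $T\to\infty$. The DoF region $\mathcal D$ consists of all $d\geq0$ for which there are achievable tuples $R(\rho)$ with $\liminf_{\rho\to\infty}R_i(\rho)/(\frac12\ln\rho)\geq d_i$ for all $i$.

\subsection{Cut Values}

Put $b_j=a_j/3$ for an HD node and $b_j=0$ for an FD node. In a \emph{state} $s\in\{0,1\}^N$, node $i$ is \emph{active} if $s_i=1$ and \emph{silent} otherwise. Define
\begin{equation}\label{eq:g}
g_\Omega(s)=\max_{\mathcal M}\sum_{(i,j)\in\mathcal M}s_i(\alpha_{ij}-b_js_j)^+,
\end{equation}
where $\mathcal M$ ranges over the sets of links from $\Omega$ to $\Omega^c$ with distinct tails and distinct heads. For $\theta\in[0,1]^N$, let $\hat g_\Omega(\theta)$ be the maximum of $\Ex g_\Omega(S)$ over random states $S$ with $\Ex S=\theta$.

The gains are \emph{generic} if the terms of highest order in $\rho$ do not cancel in $\det(h_{ij})_{i\in I,j\in J}$, for any disjoint sets $I,J$ joined by a perfect matching. This holds for almost all $(c_{ij})$, and for all $(c_{ij})$ if these matchings are unique.

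\section{New DoF Bounds and Explicit Coding Scheme}\label{sec:main}

\subsection{New DoF Bounds}

\begin{theorem}\label{th:main}
For a network satisfying (\ref{eq:mask}), let
\begin{align}
\mathcal D_{\rm in}&=\bigcup_{P_S}\ \{d\geq0:\ d(\Omega)\leq\Ex g_\Omega(S)\text{ for all cuts }\Omega\},\\
\mathcal D_{\rm out}&=\bigcup_{\theta\in[0,1]^N}\{d\geq0:\ d(\Omega)\leq\hat g_\Omega(\theta)\text{ for all cuts }\Omega\}.
\end{align}
\begin{enumerate}
\item For all gains, $\mathcal D\subseteq\mathcal D_{\rm out}$.
\item For generic gains, $\mathcal D_{\rm in}\subseteq\mathcal D$.
\item If at most two HD nodes have both incoming and outgoing links, then $\mathcal D_{\rm in}=\mathcal D_{\rm out}$.
\end{enumerate}
\end{theorem}

The converse rests on three lemmas, which are proved in the Appendix. For a finite-dimensional space $V$ of functions with the $L^2$ norm, let $K_E$ be the symmetric operator on $V$ with $\langle u,K_Eu\rangle=\int_Eu^2$. Its eigenvalues lie in $[0,1]$. They are the power gains of a receiver that listens on $E$. We write $D(\cdot\|\cdot)$ for relative entropy.

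\begin{lemma}\label{lem:trade}
Let $V$ be an $n$-dimensional translation-invariant space of real trigonometric polynomials of degree at most $C_0n$ on a circle. Let $0<\delta\leq1/2$, $n\geq2+\log_2(1/\delta)$, $0\leq\kappa\leq3/2$, and $\varepsilon=\delta^\kappa$. Let $U_{u,\varepsilon}$ be the uniform law on the ball in $V$ with centre $u$ and radius $\varepsilon$. There is a probability measure $\pi$ on $V$ such that, for all $u\in V$ and all measurable $E$,
\begin{equation}\label{eq:trade}
D(U_{u,\varepsilon}\|\pi)\leq\kappa\Big[n\ln\frac1\delta-\ln\det\Big(I+\frac{K_E}{\delta}\Big)\Big]+Cn\ln\Big(n+\|u\|^2+\delta^{-3}\!\int_Eu^2\Big),
\end{equation}
where $C$ depends only on $C_0$.
\end{lemma}

Describing an unconstrained waveform to accuracy $\varepsilon$ costs about $\kappa n\ln(1/\delta)$ nats. By Lemma~\ref{lem:trade}, listening with gains above $\delta$ removes the same fraction of this cost at every accuracy down to $\delta^{3/2}$.

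\begin{lemma}\label{lem:cut}
Fix a code and a cut $\Omega$, and put $z_j=\sum_{i\in\Omega}h_{ij}x_i$ for $j\in\Omega^c$. Let $\pi$ be a fixed probability measure on a finite-dimensional space of waveform tuples $z'=(z'_j)_{j\in\Omega^c}$. Let $\hat\pi$ be a probability measure on that space which may depend on all messages and noises. For every $\lambda>0$,
\begin{equation}\label{eq:cut}
I(W_\Omega;Y_{\Omega^c}|W_{\Omega^c})\leq\Big(1+\frac1\lambda\Big)\Ex D(\hat\pi\|\pi)+\frac{1+\lambda}{2}\,\Ex\!\int\!\Delta\,d\hat\pi,
\end{equation}
where $\Delta(z')=\sum_{j\in\Omega^c}\int_{E_j}(z'_j-z_j)^2$.
\end{lemma}

For the third lemma, fix $0<\eta<1/10$ and put $m=\rho^\eta$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals one on $[0,1]$ and is supported in $(-\eta,1+\eta)$. \emph{Segment} $\ell$ is $[\ell m,(\ell+1)m]$, and $\chi_\ell(t)=\chi(t/m-\ell)$. Extend the segment by $\eta m$ on both sides and regard the result as a circle. Let $V_\ell$ be the space of real trigonometric polynomials on this circle with frequencies within $\eta$ of $\mathcal B$. For large $\rho$, its dimension is $n=(1+O(\eta))m$.

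\begin{lemma}\label{lem:seg}
Let $u_{i\ell}$ be the orthogonal projection of $\chi_\ell x_i$ on $V_\ell$. For all sufficiently large $\rho$, uniformly in $T$ and the code,
\begin{equation}\label{eq:seg}
\Ex\sum_\ell\|u_{i\ell}\|^2\leq2T,\qquad \Ex\sum_\ell\|\chi_\ell x_i-u_{i\ell}\|^2\leq5\rho^{-a_i}T.
\end{equation}
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Part 2 is proved in Section~\ref{sec:scheme}. We prove part 1 in three steps and then part 3.

\textit{Step 1: One parameter per node.}
Let $K_{j\ell}$ be the operator on $V_\ell$ associated with the part of $E_j$ in segment $\ell$. A bar denotes the expectation averaged over the $\lceil T/m\rceil$ segments that cover $[0,T]$. Put $\delta_j=\rho^{-a_j/3}$. For an HD node, define $\theta_j\in[0,1]$ by
\begin{equation}\label{eq:theta}
\overline{\ln\det(I+K_{j\ell}/\delta_j)}=(1-\theta_j)\,n\ln(1+1/\delta_j).
\end{equation}
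For an FD node, put $\theta_j=1$.

Let $\mu\in[0,1]$ and $b>0$. For $0\leq q\leq b$, convexity in $q$ gives $\ln(1+\rho^q\mu)\leq(q/b)\ln(1+\rho^b\mu)+\ln2$. For $q\geq b$, we have $\ln(1+\rho^q\mu)\leq(q-b)\ln\rho+\ln(1+\rho^b\mu)$. Hence, for every fixed $q\geq0$,
\begin{equation}\label{eq:rx}
\overline{\ln\det(I+\rho^qK_{j\ell})}\leq\big[(1-\theta_j)q+\theta_j(q-b_j)^+\big]n\ln\rho+O(n).
\end{equation}
For an FD node, (\ref{eq:rx}) follows from $K_{j\ell}\preceq I$.

\textit{Step 2: A bound for each cut.}
Fix a cut $\Omega$ and numbers $p_i$, $i\in\Omega$, and $q_j$, $j\in\Omega^c$, such that
\begin{equation}\label{eq:dual}
0\leq p_i\leq a_i,\qquad q_j\geq0,\qquad p_i+q_j\geq\alpha_{ij}\ \text{ for all links from }\Omega\text{ to }\Omega^c.
\end{equation}
On segment $\ell$, we take trial waveforms of the form
\[
z'_j=\sum_{i\in\Omega}h_{ij}y_{i\ell}+v_{j\ell},\qquad y_{i\ell},v_{j\ell}\in V_\ell .
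\]
Under $\pi$, all these vectors are independent. The vector $y_{i\ell}$ has the law given by Lemma~\ref{lem:trade} for $\delta=\delta_i$ and $\kappa=3p_i/(2a_i)$, so that $\varepsilon_i=\rho^{-p_i/2}$. The vector $v_{j\ell}$ has the law $\mathcal N(0,\rho^{q_j}I)$.

Under $\hat\pi$, the $y_{i\ell}$ are independent with laws $U_{u_{i\ell},\varepsilon_i}$. Given these, the $v_{j\ell}$ are independent and Gaussian, with mean $\sum_{i\in\Omega}h_{ij}(u_{i\ell}-y_{i\ell})$ and covariance $(\rho^{-q_j}I+K_{j\ell})^{-1}$. Passing from $(y,v)$ to $z'$ can only decrease relative entropy, so we bound $D(\hat\pi\|\pi)$ by the chain rule.

For an HD node $i\in\Omega$, apply (\ref{eq:trade}) with $E$ equal to the part of $E_i$ in segment $\ell$. For an FD node, use $E=\emptyset$. Since $x_i$ vanishes on $E$, (\ref{eq:seg}) and Jensen's inequality show that the last term of (\ref{eq:trade}) averages to $O(n\ln m)=O(\eta n\ln\rho)$. By (\ref{eq:theta}), $y_{i\ell}$ therefore contributes on average at most $\frac n2(\theta_ip_i+O(\eta))\ln\rho$.

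By (\ref{eq:dual}), the mean of $v_{j\ell}$ has norm $O(\rho^{q_j/2})$. Thus $v_{j\ell}$ contributes at most $\frac12\ln\det(I+\rho^{q_j}K_{j\ell})+O(1)$, which is bounded on average by (\ref{eq:rx}).

Under $\hat\pi$, the difference $z'_j-z_j$ on segment $\ell$ is $\sum_{i\in\Omega}h_{ij}(u_{i\ell}-x_i)$ plus a centred Gaussian vector. The latter has mean energy $\operatorname{tr}[K_{j\ell}(\rho^{-q_j}I+K_{j\ell})^{-1}]\leq n$ on $E_j$. Hence (\ref{eq:mask}) and (\ref{eq:seg}) give $\Ex\int\Delta\,d\hat\pi=O(T)$ for $T\geq m$, uniformly in $\rho$.

Now let $d\in\mathcal D$. Apply Fano's inequality and Lemma~\ref{lem:cut} with $\lambda=\sqrt{\ln\rho}$. Let $T\to\infty$, then $\rho\to\infty$, and then $\eta\to0$, along subsequences on which $\theta$ converges. Since $\theta$ does not depend on $(\Omega,p,q)$, we obtain a single $\theta$ such that
\begin{equation}\label{eq:lin}
d(\Omega)\leq\sum_{i\in\Omega}\theta_ip_i+\sum_{j\in\Omega^c}\big[(1-\theta_j)q_j+\theta_j(q_j-b_j)^+\big]
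\end{equation}
for all cuts and all $(p,q)$ satisfying (\ref{eq:dual}).

\textit{Step 3: Duality.}
Give each link across $\Omega$ two variables $w^0_{ij},w^1_{ij}\geq0$. Consider maximizing $\sum[\alpha_{ij}w^0_{ij}+(\alpha_{ij}-b_j)w^1_{ij}]$ subject to
\begin{equation}\label{eq:primal}
\sum_j(w^0_{ij}+w^1_{ij})\leq\theta_i,\qquad\sum_iw^0_{ij}\leq1-\theta_j,\qquad\sum_iw^1_{ij}\leq\theta_j .
\end{equation}
Let $p_i,q_j,q'_j$ be the dual variables. At a dual optimum we may take $p_i\leq a_i$, $q_j=\max_i(\alpha_{ij}-p_i)^+$, and $q'_j=(q_j-b_j)^+$. So the value of this program is the minimum of the right side of (\ref{eq:lin}).

For an optimal solution, $w^0+w^1$ is doubly substochastic, and hence is the mean of a random matching. If $(i,j)$ is in the matching, put $S_i=1$, and put $S_j=c\in\{0,1\}$ with probability $w^c_{ij}/(w^0_{ij}+w^1_{ij})$. By (\ref{eq:primal}), the states of unmatched nodes can be chosen so that $\Ex S=\theta$. Then $\Ex g_\Omega(S)$ is at least the value of the program. Thus $d(\Omega)\leq\hat g_\Omega(\theta)$, which proves part 1.

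\textit{Proof of part 3.}
By (\ref{eq:mask}), the weight in (\ref{eq:g}) equals $(\alpha_{ij}-a_i(1-s_i)-b_js_j)^+$. Duality for weighted matchings gives
\[
g_\Omega(s)=\min_{p_i+q_j\geq\alpha_{ij}}\Big[\sum_{i\in\Omega}(p_i-a_i+a_is_i)^++\sum_{j\in\Omega^c}(q_j-b_js_j)^+\Big].
\]
In the variables $(s,-p,q)$, the feasible set is closed under coordinatewise maxima and minima. Each summand is a convex function of a difference, and hence is submodular. Taking the maximum and minimum of two minimizers shows that $g_\Omega$ is submodular in $s$; cf.\ \cite{topkis}.

No $g_\Omega$ decreases if FD nodes and nodes without incoming links are made active, and the other nodes without outgoing links are made silent. At most two nodes remain. For given marginals of these two, submodularity shows that $\Ex g_\Omega(S)$ is largest when the probability that both are active is smallest. This law is the same for all cuts, so $\mathcal D_{\rm out}\subseteq\mathcal D_{\rm in}$. The reverse inclusion is immediate.
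\end{IEEEproof}

\begin{remark}\label{rem:fixed}
If the sets $E_j$ are fixed in advance, part 1 holds with $b_j=a_j$ for HD nodes. To see this, use $\rho^{-a_j}$ in place of $\delta_j$ in (\ref{eq:theta}). For an HD node $i$, let $y_{i\ell}$ have the law $\mathcal N(0,\varepsilon_i^2I+(I+\rho^{a_i}K_{i\ell})^{-1})$ under $\pi$, which is now deterministic, and $\mathcal N(u_{i\ell},\varepsilon_i^2I)$ under $\hat\pi$. By convexity in $p\in[0,a]$,
\[
\ln\Big(1+\frac{\rho^p}{1+\rho^a\mu}\Big)\leq\frac pa\ln\frac{1+\rho^a}{1+\rho^a\mu}+\ln2,\qquad0\leq\mu\leq1 .
\]
So $y_{i\ell}$ contributes on average at most $\frac n2\theta_ip_i\ln\rho+O(n)$. The other terms change by $O(n)$, and (\ref{eq:lin}) follows as before.
\end{remark}

\subsection{Explicit Coding Scheme}\label{sec:scheme}

We now prove part 2 of Theorem~\ref{th:main}. The source of the cube root is that a gap of width $\delta$ at a zero crossing removes energy of order $\delta^3$ from the transmitted waveform, while admitting a fraction of order $\delta$ of the received energy.

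Fix a law $P_S$ and $0<\eta<\min\{1/10,\min_ia_i/3\}$, and let $m=\rho^\eta$ be large. Time is divided into frames of length $(1+2\eta)m$. In local time, a frame is $[-\eta m,(1+\eta)m]$, and its \emph{core} is $[0,m]$.

\textit{Waveforms: }
Let $V$ be the space of real trigonometric polynomials on the core, of period $m$, whose frequencies have absolute values in $[f_1+\eta,f_2-2\eta]$. Its dimension is $n=(1-6\eta)m+O(1)$. Choose a multiple $f_c$ of $1/m$ in $(f_2-2\eta,f_2-\eta]$.

In each frame, a node's input symbol is either ``silent'' or a point $u$ of a finite uniform grid in the cube $[0,m^{-2}]^n$, in orthonormal coordinates of $V$. The grid is so fine that $|h_{ij}|$ times the diameter of a grid cell is at most one for all $i,j$. For such a $u$, put
\[
w(t)=\tfrac12\big(\cos2\pi f_ct+u(t)\big).
\]
We have $|u(t)|\leq1/m$ and $|w'(t)|=O(1)$. Hence $w$ has a zero within $O(1/m)$ of each of the $2f_cm$ zeros $\tau_l$ of the cosine in the core. Select one for each $l$.

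\textit{Transmission: }
An active HD node $i$ listens on the union $E$ of the intervals of length $\gamma\rho^{-a_i/3}$ centred at the selected zeros, where $\gamma$ is a small constant. Elsewhere in the frame it sends $\chi(t/m)w(t)$. An active FD node sends $\chi(t/m)w(t)$ throughout. Silent nodes and FD nodes listen on the whole core.

The power constraint holds because $|w|\leq1$. The gaps remove energy $\int_Ew^2=O(\gamma^3\rho^{-a_i}m)$ per frame, which is at most $\rho^{-a_i}m/4$ for small $\gamma$.

Next consider $F$ consecutive frames without gaps. The component at frequency $\nu$ has Fourier transform $m\hat\chi(m(f-\nu))$ times a function of period $1/((1+2\eta)m)$ whose mean square is at most $F$. Each of the $O(m)$ frequencies $\nu$ is at least $\eta$ inside the band, and $\hat\chi$ decays faster than every power. So the out-of-band energy is $O(Fm^{-r})$ for every fixed $r$. By the triangle inequality, every input sequence satisfies (\ref{eq:con}) for large $\rho$.

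\textit{Reception: }
For $f\in V$, we have $\sum_lf(\tau_l)^2=2f_c\|f\|^2$ and $\sup|f'|=O(\|f\|)$. Moving each $\tau_l$ by $O(1/m)$ thus changes the vector of samples by $O(m^{-1/2}\|f\|)$. It follows that node $j$ in state $s_j$ has
\begin{equation}\label{eq:frame}
K_E\succeq c\,\rho^{-b_js_j}I
\end{equation}
for a constant $c>0$. The node correlates its observation with an orthonormal basis of $V$ and applies $\rho^{-b_js_j/2}K_E^{-1}$. The result is
\begin{equation}\label{eq:out}
\tfrac12\rho^{-b_js_j/2}\sum_is_ih_{ij}u_i+o_j+e_j+\xi_j .
\end{equation}
The offset $o_j$ is due to the cosines, and is determined by $s$ and the input of node $j$. The term $e_j$ is due to the gaps of the other nodes. By (\ref{eq:mask}) and (\ref{eq:frame}), $\|e_j\|^2=O(m)$. Given all inputs, $\xi_j$ is centred Gaussian with covariance at most $I/c$.

The node clips each coordinate to a finite interval containing all possible noiseless values, and rounds it to an integer. Denote its input by $X_j$ and this output by $Z_j$. One frame is now one use of a finite-alphabet memoryless network, and $H(Z_j|X_1,\dots,X_N)=O(m)$.

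\textit{Codebooks, Decoding, and Rates: }
We use noisy network coding with time-sharing variable $S$ and no further compression. By \cite[Theorem~1]{nnc}, for inputs that are independent given $S$, rates $\tilde R_i$ per frame are achievable if
\begin{equation}\label{eq:nnc}
\tilde R(\Omega)<I(X_\Omega;Z_{\Omega^c}|X_{\Omega^c},S)-\sum_{j\in\Omega}H(Z_j|X_1,\dots,X_N)
\end{equation}
for every cut with $\tilde R(\Omega)>0$. (A cut containing no message gives no error event in that theorem.) We let the input of each active node be uniform on the grid.

Fix $S=s$. Let $I$ and $J$ be the tails and heads of an optimal matching in (\ref{eq:g}), after removing links of weight zero. For generic gains, the matrix $\tilde H=(\frac12\rho^{-b_js_j/2}h_{ij})_{j\in J,i\in I}$ satisfies $|\det\tilde H|\geq c'\rho^{g_\Omega(s)/2}$ for large $\rho$.

By independence, the mutual information in (\ref{eq:nnc}) is at least $I(u_I;Z_J|X_{I^c},S=s)$ in this state. Replacing $u_I$ by a uniform point $\tilde u_I$ of its grid cell does not change this quantity. The differential entropy of $\tilde u_I$ is $-O(m\ln m)$. By (\ref{eq:out}), $Z_J$ and $X_{I^c}$ determine $(\tilde H\otimes I_n)\tilde u_I$ with mean square error $O(m)$. So the conditional differential entropy of $\tilde u_I$ is at most $-n\ln|\det\tilde H|+O(m)$.

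The right side of (\ref{eq:nnc}) is therefore at least $\frac n2\Ex g_\Omega(S)\ln\rho-O(m\ln m)$. Dividing by the frame length, and letting $\rho\to\infty$ and then $\eta\to0$, proves part 2.

\section{DoF Examples}\label{sec:ex}

In this section all nodes are HD. In the first two examples, the gains are automatically generic.

\subsection{The Relay Channel With a Direct Link}

\begin{corollary}\label{cor:relay}
Let the source-destination, source-relay, and relay-destination links have exponents $\alpha$, $\alpha+\beta_1$, and $\alpha+\beta_2$, where $\beta_1,\beta_2>0$. Assume (\ref{eq:mask}), and let $a$ be the emission exponent of the relay. The DoF equal
\begin{equation}\label{eq:relay}
\alpha+\min\Big\{\beta_2,\ \frac{\beta_1\beta_2}{\beta_2+\min\{\beta_1,a/3\}}\Big\}.
\end{equation}
\end{corollary}
\begin{IEEEproof}
Part 3 of Theorem~\ref{th:main} applies. If the relay is active with probability $\theta$, the two cuts have values $\alpha+\beta_1-\theta\min\{\beta_1,a/3\}$ and $\alpha+\theta\beta_2$. Maximizing their minimum gives (\ref{eq:relay}).
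\end{IEEEproof}

This exceeds the discrete-time value $\alpha+\beta_1\beta_2/(\beta_1+\beta_2)$ of \cite{cardone1} exactly when $a<3\beta_1$.

\subsection{Line Networks and Two-Way Channels}

\begin{corollary}\label{cor:line}
Consider nodes $0,\dots,L+1$ and links $(i,i+1)$, and assume (\ref{eq:mask}). The DoF from node $0$ to node $L+1$ equal the maximum over $\theta\in[0,1]^{L+2}$ of
\begin{equation}\label{eq:line}
\min_{0\leq i\leq L}\Big[\alpha_{i,i+1}\theta_i-\min\Big\{\alpha_{i,i+1},\frac{a_{i+1}}3\Big\}(\theta_i+\theta_{i+1}-1)^+\Big].
\end{equation}
If the reverse links are also present and the end nodes exchange messages, the DoF region is the union over $\theta$ of the rectangles bounded by (\ref{eq:line}) and its mirror image.
\end{corollary}
\begin{IEEEproof}
The $i$-th term is $\hat g_\Omega(\theta)$ for $\Omega=\{0,\dots,i\}$, which gives the converse. For achievability, let $U$ be uniform on $[0,1]$. Make an even node $i$ active when $U\leq\theta_i$, and an odd node $i$ active when $U>1-\theta_i$. This minimizes the overlap of every adjacent pair, so each link attains its term in (\ref{eq:line}). Every cut separating the end nodes contains a forward link. The same law serves the reverse direction.
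\end{IEEEproof}

For $L=0$ and all exponents equal to one, the region is the convex hull of $(0,0)$, $(1,0)$, $(0,1)$, and $(2/3,2/3)$. Thus two HD nodes can exchange exactly $4/3$ DoF, even if arbitrary interaction is allowed.

\subsection{Arbitrary Topologies With a Bottleneck}

Consider one source and one destination that is reachable from it. A relay or link is \emph{unavoidable} if it lies on every path from the source to the destination. A \emph{chain} is a sequence of unavoidable relays in which consecutive relays are joined by unavoidable links.

\begin{theorem}\label{th:bottle}
Suppose that all $\alpha_{ij}$ and $a_i$ equal one, the gains are generic, and there is an unavoidable relay. Let $L$ be the largest number of relays in a chain. The DoF equal
\begin{equation}
d_L=\frac{2^{L+1}-1}{3\cdot2^L-2}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
\textit{Converse.}
Let $\phi_l=1-\theta_l$ for the $l$-th relay of a longest chain, and put $\phi_0=0$. Take as cuts the sets of nodes reachable from the source after deleting, in turn, the first relay of the chain, each link of the chain, and all links out of its last relay. Part 1 of Theorem~\ref{th:main} gives
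\begin{equation}\label{eq:chain}
3d\leq2-2\phi_l+\phi_{l+1}\quad(0\leq l<L),\qquad d\leq1-\phi_L .
\end{equation}
Multiply the $l$-th inequality by $2^{L-1-l}$, sum over $l$, and add the last inequality. The $\phi_l$ cancel, leaving $d\leq d_L$.

\textit{Achievability.}
Put $d=d_L\in(2/3,3/4]$ and $\phi_l=(2^l-1)/(3\cdot2^L-2)$. Then (\ref{eq:chain}) holds with equality, and $\phi_1=3d-2$.

List the source, the unavoidable relays, and the destination in their order along a simple path. Consider consecutive nodes $v,v'$ in this list. By Menger's theorem, either $(v,v')$ is an unavoidable link, or there are two internally disjoint simple paths from $v$ to $v'$. One of them may be a direct link. An interior node of such a path can be reached from the source without passing $v'$, but not without passing $v$. Hence the paths for different pairs have disjoint interiors.

We define the states successively on an atomless probability space. The source is always active and the destination is always silent. The $l$-th relay of each maximal chain is silent with probability $\phi_l$, and neighbours in a chain are never silent together. By (\ref{eq:chain}), every unavoidable link has mean weight at least $d$.

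Now let $v,v'$ be joined by two paths. Choose an event $A$ of probability $d$ on which $v$ is active. The node $v'$ is the destination or the first relay of a chain, so we can arrange that it is silent on a subset $A'\subseteq A$ of probability $3d-2$. If both paths have interior nodes, split $A$ into two halves and make their first interior nodes silent on one half each. If one path is the direct link, make the first interior node of the other path silent on $A\setminus A'$. At all other times, interior nodes are active.

Every cut between source and destination separates some consecutive pair $v,v'$. If they are joined by an unavoidable link, its mean value is at least $d$. Otherwise it contains a link from each of the two paths, and there are three cases.
\begin{itemize}
\item The links share the tail $v$. On $A$, one of their heads is silent, so the mean value is at least $d$.
\item The links share the head $v'$. Their tails are never both silent, so the mean value is at least $\frac23+\frac13(3d-2)=d$.
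\item The links form a matching. If neither path is the direct link, each link has mean weight at least $\frac23\min\{d,1-d/2\}\geq\frac5{12}$, and the sum exceeds $d$. Otherwise the direct link has mean weight at least $(5d-2)/3$ and the other at least $\frac23(2d-1)$. Their sum is $3d-\frac43\geq d$.
\end{itemize}
Part 2 of Theorem~\ref{th:main} completes the proof.
\end{IEEEproof}

\section{Numerical Examples}\label{sec:num}

Table~\ref{tab} evaluates the above results with all exponents equal to one, except for the direct link in the second row. In each row, Remark~\ref{rem:fixed} shows that a schedule fixed in advance cannot exceed the discrete-time value, however fast it switches. The gains are therefore due to schedules that depend on the transmitted data.

\begin{table}[h]
\centering
\caption{Exact DoF in discrete and in continuous time.}\label{tab}
\begin{tabular}{lccc}
\toprule
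Network & HD, discrete time & HD, continuous time & FD\\
\midrule
Two-way channel (sum) & $1$ & $4/3$ & $2$\\
Relay channel, direct link of exponent $1/2$ & $3/4$ & $4/5$ & $1$\\
Bottleneck, $L=1$ & $1/2$ & $3/4$ & $1$\\
Bottleneck, $L=2$ & $1/2$ & $7/10$ & $1$\\
Bottleneck, $L=3$ & $1/2$ & $15/22$ & $1$\\
Bottleneck, $L\to\infty$ & $1/2$ & $2/3$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}

For real-valued Gaussian networks with unrestricted switching and out-of-band emissions at or below the order of the noise, we derived inner and outer DoF bounds based on the link weights (\ref{eq:new}). They are exact for the networks in part 3 of Theorem~\ref{th:main} and in Section~\ref{sec:ex}, given generic gains. The DoF of other topologies remain open. The results are asymptotic in the SNR, and the scheme listens twice per period of a tone near the upper band edge, for a time of order $\rho^{-a_i/3}$. We have not treated switches that are slow relative to a carrier, nor determined the SNR at which the gains set in.

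\appendix

\subsection{Proof of Lemma~\ref{lem:trade}}

We first prove a volume form of the quantitative Sard theorem, cf.\ \cite{yomdin}, with explicit dependence on the dimension. Let $y\in\mathbb R^n$ and $w\in\mathbb R^p\times\mathbb T^k$, where $\mathbb T$ is a circle. Let $\iota(w)\in\mathbb R^{p+2k}$ list the real coordinates of $w$ and the cosines and sines of its angles.

\begin{lemma}\label{lem:sard}
Let $\Phi=(\Phi_1,\dots,\Phi_M)$ be polynomials in $(y,\iota(w))$ of degree at most $Q$, and let $\{|\Phi|\leq2H\}$ be compact. Suppose that at each point with $|\Phi|<2H$ there is an $n\times M$ matrix $\Gamma$ with $dy=\Gamma\,d\Phi$ and $\det(\Gamma\Gamma^*)\leq J^2$. Then
\[
\vol\{y:\ |\Phi(y,w)|\leq H\text{ for some }w\}\leq J\,2^M(4H)^n(2Q)^{n+p+2k}.
\]
\end{lemma}
\begin{IEEEproof}
Put $F_\xi=|\Phi|^2+\langle\xi,\iota(w)\rangle$. Since $\iota$ is an immersion, $(y,w,\xi)\mapsto\nabla_wF_\xi$ is a submersion. By Sard's theorem, for almost every $\xi$, zero is a regular value of $(y,w)\mapsto\nabla_wF_\xi$. Choose such a $\xi$ with $|\langle\xi,\iota(w)\rangle|\leq H^2$ on $\{|\Phi|\leq2H\}$. Then
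\[
\mathcal Y=\{(y,w):\ |\Phi|<2H,\ \nabla_wF_\xi=0\}
\]
is an $n$-dimensional manifold.

If $|\Phi(y,w)|\leq H$ for some $w$, the minimum of $F_\xi(y,\cdot)$ over $\{|\Phi(y,\cdot)|\leq2H\}$ is at most $2H^2$. It is not attained where $|\Phi|=2H$, since $F_\xi\geq3H^2$ there. So $y$ lies in the projection of $\mathcal Y$. By the area formula and the Cauchy--Binet formula, the volume of this projection is at most
\[
\int_{\mathcal Y}|dy_1\wedge\dots\wedge dy_n|\leq J\sum_{i_1<\dots<i_n}\int_{\mathcal Y}|d\Phi_{i_1}\wedge\dots\wedge d\Phi_{i_n}| .
\]
Each integral on the right equals the integral, over $c\in(-2H,2H)^n$, of the number of regular solutions in $\mathcal Y$ of $(\Phi_{i_1},\dots,\Phi_{i_n})=c$. Together with $\nabla_wF_\xi=0$ and the $k$ circle equations, this is a square system of $n+p+2k$ polynomial equations of degree at most $2Q$. By B\'ezout's bound \cite{bcr}, it has at most $(2Q)^{n+p+2k}$ nondegenerate real solutions.
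\end{IEEEproof}

We now prove Lemma~\ref{lem:trade}. After a unitary dilation, the circle has length $n$. The reproducing kernel $\mathsf k$ of $V$ then satisfies $\mathsf k(t,t)=1$. The constant $C$ depends only on $C_0$ and may change from line to line. For $\Lambda\geq1$, let
\[
\mathcal S(\Lambda)=\Big\{u\in V:\ \|u\|\leq1,\text{ and some }E\text{ has }\int_Eu^2\leq\delta^3,\ \det(I+K_E/\delta)\geq\Lambda\Big\},
\]
and let $\mathcal S_\varepsilon(\Lambda)$ be its open $\varepsilon$-neighbourhood. The first three steps show that
\begin{equation}\label{eq:vol}
\vol\mathcal S_\varepsilon(\Lambda)\leq n^{Cn}\Lambda^{-\kappa}.
\end{equation}

\textit{Step 1: Replacing $E$ by points.}
Let $u\in\mathcal S(\Lambda)$, with associated set $E$. Let $\mathcal R=\{1,\frac12,\frac14,\dots\}\cap[\delta,1]$, so that $|\mathcal R|<n$. Consider the conditions
\begin{equation}\label{eq:flat}
r\,u(t)^2\leq\delta^3,\qquad r^3u'(t)^2\leq\delta^3 .
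\end{equation}
For fixed $r$, the first fails on a subset of $E$ of measure at most $r$. Where only the second fails, $|u|\leq\delta^{3/2}r^{-1/2}$ and $|u'|>\delta^{3/2}r^{-3/2}$. A nonconstant $u$ takes each value at most $2C_0n$ times, so this set has measure at most $4C_0nr$.

Let $r(t)$ be the largest $r\in\mathcal R$ satisfying (\ref{eq:flat}), and put $r(t)=\delta$ if there is none. Summing the preceding bounds over $\mathcal R$, and using $|E|\leq n$ where $r(t)=1$, gives $\int_Edt/r(t)\leq Cn^2$.

For points $t_1,\dots,t_k$ and weights $r_1,\dots,r_k$, let $G=(\sqrt{r_ir_j}\,\mathsf k(t_i,t_j))_{i,j}$. With $r_i=r(t_i)$, the Fredholm expansion reads
\[
\det(I+K_E/\delta)=\sum_{k=0}^n\frac1{k!}\int_{E^k}\det(G/\delta)\prod_{i=1}^k\frac{dt_i}{r(t_i)} .
\]
So some choice of at most $n$ points has
\begin{equation}\label{eq:G}
\det(G/\delta)\geq\Lambda':=n^{-Cn}\Lambda .
\end{equation}
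Deleting a point with $r_i=\delta$ does not decrease $\det(G/\delta)$, because its diagonal entry in $G/\delta$ is one. We may thus assume that each $r_i$ is in $\mathcal R$ and that $(t_i,r_i)$ satisfies (\ref{eq:flat}). There are at most $(n+1)n^n$ choices of $(k,r_1,\dots,r_k)$, so it suffices to treat one of them.

\textit{Step 2: A polynomial description.}
Let $y\in V$ and $w=(u,v,t)\in V\times\mathbb R\times\mathbb T^k$, and put $H=\sqrt{3n+3}$. Let $\Phi$ consist of the coordinates of $u$ and of $\omega=(y-u)/\varepsilon$, together with
\begin{gather*}
\sigma_i=\delta^{-3/2}r_i^{1/2}u(t_i),\qquad\sigma'_i=\delta^{-3/2}r_i^{3/2}u'(t_i),\qquad\cos\frac{2\pi t_i}n,\qquad\sin\frac{2\pi t_i}n,\\
v,\qquad4H\big(v\det(G/\delta)/\Lambda'-1\big).
\end{gather*}
These are at most $6n+2$ polynomials of degree at most $Cn^2$, and $\{|\Phi|\leq2H\}$ is compact. If $y$ is within $\varepsilon$ of a vector $u$ as in Step 1, then $v=\Lambda'/\det(G/\delta)$ gives $|\Phi|\leq H$. Conversely, $|\Phi|<2H$ implies $\det(G/\delta)\geq\Lambda'/(4H)$.

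\textit{Step 3: The Jacobian.}
Fix a point with $|\Phi|<2H$. Among all subsets of the $t_i$, keep one that maximizes the corresponding principal minor of $G/\delta$. From now on, $G$ denotes that submatrix, of size $l\geq0$. It still satisfies $\det(G/\delta)\geq\Lambda'/(4H)$.

Let $\mu_1\geq\dots\geq\mu_l$ be its eigenvalues. Order the points so that $r_1\geq\dots\geq r_l$, and put $\mathsf R=\operatorname{diag}(r_i)$. By maximality and Cramer's rule, $(G^{-1})_{ii}\leq1/\delta$. Also $G\preceq n\mathsf R$, since $\mathsf k(t,t)=1$. Therefore
\begin{equation}\label{eq:mu}
\delta/n\leq\mu_j\leq nr_j\leq n .
\end{equation}

Define $A:V\to\mathbb R^l$ by $Af=(\sqrt{r_i}f(t_i))_i$, so that $AA^*=G$. Let $P_0$ be the projection on $\ker A$. Differentiating $\sigma$ gives $d\sigma=\delta^{-3/2}A\,du+\mathsf R^{-1}\operatorname{diag}(\sigma')\,dt$. Hence
\[
dy=\varepsilon\,d\omega+P_0\,du+\delta^{3/2}A^*G^{-1}\big(d\sigma-\mathsf R^{-1}\operatorname{diag}(\sigma')\,dt\big).
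\]
Each $dt_i$ is a combination of the differentials of the corresponding cosine and sine, with coefficients at most $n$ in absolute value. Thus $dy=\Gamma\,d\Phi$, where
\[
\Gamma\Gamma^*\preceq\varepsilon^2I+P_0+n^C\delta^3A^*G^{-1}\mathsf R^{-2}G^{-1}A .
\]
The map $G^{-1/2}A$ is an isometry from $(\ker A)^\perp$ onto $\mathbb R^l$, so
\[
\det(\Gamma\Gamma^*)\leq n^{Cn}\,\frac{\det(\varepsilon^2G+\delta^3\mathsf R^{-2})}{\det G}.
\]
Expand the numerator in principal minors of $G$. A minor of size $e$ is at most $\mu_1\cdots\mu_e$. By (\ref{eq:mu}), the product of the $l-e$ complementary entries of $\mathsf R^{-2}$ is at most $\prod_{j>e}(n/\mu_j)^2$. It follows that
\[
\det(\Gamma\Gamma^*)\leq n^{Cn}\prod_{j=1}^l\max\{\varepsilon^2,(\delta/\mu_j)^3\}\leq n^{Cn}\prod_{j=1}^l(\delta/\mu_j)^{2\kappa}\leq n^{Cn}\Lambda^{-2\kappa}.
\]
The middle inequality uses (\ref{eq:mu}), $\varepsilon=\delta^\kappa$, and $2\kappa\leq3$. Lemma~\ref{lem:sard} now gives (\ref{eq:vol}).

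\textit{Step 4: The measure $\pi$.}
For integers $e,e'\geq0$, give weight $[(e+1)(e+2)(e'+1)(e'+2)]^{-1}$ to the uniform law on $2^e\mathcal S_\varepsilon(2^{e'})$, or to any fixed law if this set is empty. Let $\pi$ be the resulting mixture.

Given $u$ and $E$, let $e\geq 0$ be the least integer with $\max\{\|u\|^2,\delta^{-3}\int_Eu^2\}\leq4^e$. Let $e'=\lfloor\log_2\det(I+K_E/\delta)\rfloor$, which is at most $n^2$. The open ball of radius $\varepsilon$ around $u$ lies in $2^e\mathcal S_\varepsilon(2^{e'})$, and its volume is at least $(\varepsilon/\sqrt n)^n$. By (\ref{eq:vol}),
\[
D(U_{u,\varepsilon}\|\pi)\leq n\ln(1/\varepsilon)-\kappa e'\ln2+Cn\ln n+Cne,
\]
which implies (\ref{eq:trade}).

\subsection{Proof of Lemma~\ref{lem:cut}}

Condition on $W_{\Omega^c}$. The nodes in $\Omega^c$ can jointly and causally subtract their own signals from their observations. Call the result $\tilde Y$, so that $d\tilde Y_j=1_{E_j}(z_j\,dt+dB_j)$. Let $P^0$ be the law of $\tilde Y$ when these nodes follow their strategies and $z$ is replaced by zero. Put
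\[
\mathcal L(z')=\sum_{j\in\Omega^c}\int_{E_j}\big(z'_j\,d\tilde Y_j-\tfrac12z_j'^2\,dt\big).
\]
Apply the Cameron--Martin formula on each interval of the code's partition. If $z$ is replaced by a deterministic $z'$, the law of $\tilde Y$ has density $e^{\mathcal L(z')}$ with respect to $P^0$. Given $W_\Omega$ and $B_\Omega$, the true $z$ on each interval is a function of the past of $\tilde Y$. So the true conditional law has density $e^{\mathcal L(z)}$.

We have $\mathcal L(z')-\mathcal L(z)=\Xi(z')-\Delta(z')/2$, where $\Xi(z')=\sum_j\int_{E_j}(z'_j-z_j)\,dB_j$. Using the mixture over $\pi$ as an auxiliary output law,
\[
I(W_\Omega;Y_{\Omega^c}|W_{\Omega^c})\leq I(W_\Omega,B_\Omega;\tilde Y|W_{\Omega^c})\leq-\Ex\ln\int e^{\Xi-\Delta/2}d\pi .
\]
For each outcome, the variational formula for relative entropy gives
\begin{align*}
-\ln\int e^{\Xi-\Delta/2}d\pi&\leq D(\hat\pi\|\pi)+\int\big(\tfrac12\Delta-\Xi\big)d\hat\pi,\\
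-\lambda\int\Xi\,d\hat\pi&\leq D(\hat\pi\|\pi)+\frac{\lambda^2}2\int\Delta\,d\hat\pi+\ln\int e^{-\lambda\Xi-\lambda^2\Delta/2}d\pi .
\end{align*}
For each deterministic $z'$, conditioning interval by interval shows that $\Ex e^{-\lambda\Xi-\lambda^2\Delta/2}=1$. By Jensen's inequality, the last logarithm has nonpositive mean. Dividing the second inequality by $\lambda$, inserting it in the first, and taking expectations gives (\ref{eq:cut}).

\subsection{Proof of Lemma~\ref{lem:seg}}

The first bound follows from $\sum_\ell\chi_\ell^2\leq2$. For the second, write $x_i=x^{\rm in}+x_i^{\rm out}$, and let $P_\ell$ be the projection on $V_\ell$. Then
\[
\sum_\ell\|\chi_\ell x_i-u_{i\ell}\|^2\leq4\|x_i^{\rm out}\|^2+2\sum_\ell\|(I-P_\ell)\chi_\ell x^{\rm in}\|^2 .
\]
The normalized Fourier coefficient of $\chi_\ell x^{\rm in}$ at frequency $\nu$ has absolute value at most $|F_\nu(\ell m)|$, where
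\[
F_\nu(\tau)=\int x^{\rm in}(\tau+t)\chi(t/m)e^{-2\pi\mathrm i\nu t}\,dt .
\]
The function $F_\nu$ is band-limited to $\mathcal B$, and $\|F_\nu\|\leq m\sup_{f\in\mathcal B}|\hat\chi(m(\nu-f))|\,\|x_i\|$. Since $m\geq1$, the Plancherel--P\'olya inequality gives $\sum_\ell|F_\nu(\ell m)|^2=O(\|F_\nu\|^2)$.

Sum over the frequencies $\nu$ of the circle that are more than $\eta$ away from $\mathcal B$. By the rapid decay of $\hat\chi$, the total is $O(m^{-r})\|x_i\|^2$ for every fixed $r$. Choosing $r>a_i/\eta$ and using (\ref{eq:con}) proves (\ref{eq:seg}).

\end{document}
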